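\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\m}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Exact Hierarchical Clustering with Multiscale Density Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schneider and Vlachos bound the time for exact single (SLC) and average (ALC) linkage clustering of $N$ points in $\mathbb R^d$, and for their minimum spanning tree (MST), by $dNB$ up to logarithmic factors. Here $B$ counts the points within about $\log^2N$ edge lengths of a point. We replace $B$ by a parameter $\Gamma$ that discounts points according to their distance. If $B(x)$ counts the points within $x$ edge lengths, then $\Gamma$ is at most $\sup_{x\ge1}B(x)^{1/x^2}$ and at most a weighted geometric mean of the values $B(x)$. For example, $\Gamma=O(B(2)^{6/7}B^{1/7})$. Given $\Gamma$, we compute the exact MST and SLC in time $O(dN^{1+\eps}\Gamma)$ with high probability. We also give parameter-free algorithms for SLC and ALC with the same bound in terms of average counts. Their running time is truly subquadratic as soon as these counts are polynomially smaller than $N$ at one constant $x>1$.
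\end{abstract}

\section{Introduction}\label{sec:intro}
Hierarchical clustering (HC) repeatedly merges the two closest clusters and records the mergers in a dendrogram. The classical algorithms examine all pairs of points, although on many inputs few pairs are close enough to compete for a merger. An adaptive algorithm should return the exact dendrogram and pay mainly for those pairs.

Schneider and Vlachos \cite{SV} gave such algorithms using random projections. Let $B(x)$ be the largest number of points within distance $x\,\ell(P)$ of a point $P$, where $\ell(P)$ is the length of the longest MST edge at $P$. Their bound is $O(dN\log N\,(B(c_B)+\log N))$, and $c_B=\Theta(\log^2N)$ whenever this is polynomially better than quadratic. In high dimensions a ball of that radius can contain the whole dataset. This happens, for instance, on the vertices of a hypercube.

We show that a point at $x$ edge lengths costs much less than a point at one edge length. Put $\rho(x):=1/(2x^2-1)$. For a nondecreasing function $b:[1,\infty)\to[1,N]$, Section~\ref{sec:prop} defines a number $\Gamma(b)$ with
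\begin{equation}\label{eq:intro}
\Gamma(b)\le\min\Big\{\sup_{x\ge1}b(x)^{1/x^2},\ \exp\int_1^\infty \ln b(x)\,|\rho'(x)|\,dx\Big\}.
\end{equation}
In particular, $\Gamma(b)=O\big(b(c)^{1-\rho(c)}\,b(\ln N)^{\rho(c)}\big)$ for every $c\ge1$. Our contributions are listed below. The outputs are exact with high probability, $\eps>0$ is any constant, and no bound depends on the ratio of the largest to the smallest distance.
\begin{itemize}
\item Given any $T_0\ge\Gamma(B)$, the MST and the SLC are computed in time $O(dN^{1+\eps}T_0)$ (Theorem~\ref{thm:slc}). The input $T_0$ takes the place of the parameter $minPts$ of \cite{SV}. On a perturbed hypercube the bound drops from $N^{2-o(1)}$ to $N^{1+\eps}$.
\item Without any input parameter, the MST, SLC and ALC are computed in time $O(dN^{1+\eps}\Gamma(K))$. Here $K(x)$ is the average number, per point, of pairs that come within a factor $x$ of causing a merger (Theorems~\ref{thm:free} and~\ref{thm:alc}).
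\item In both results the factor $N^\eps$ becomes $\log^7N$ if $\Gamma(b)$ is replaced by $\sup_x b(x)^{1/x}$. This quantity is still $O(b(\ln N))$.
\end{itemize}

One claim of \cite{SV} is not recovered as stated. Their parameter-free theorem is stated for $B$, but its proof measures all balls against the longest edge of the whole tree. Our parameter-free result improves the theorem under this second reading. For $B$ itself, our algorithm finds the MST within the improved time without being given a parameter, but it cannot tell when to stop. Theorem~\ref{thm:ov} explains the obstacle: the literal claim would give a near-linear algorithm for the Orthogonal Vectors problem.

Our results concern asymptotic running time. The constants depend heavily on $\eps$, our logarithmic factors exceed those of \cite{SV}, and we report no experiments.

\subsection{Overview}
We process merge heights in narrow windows. In each window the task is static: no relevant pair is closer than some $r$, and we need all pairs at distance barely above $r$. Section~\ref{sec:part} covers these pairs by small blocks, using random projections about centers that adapt to the data. The analysis rests on two inequalities. A single pair at distance $xr$ disappears from the blocks at rate $x^2-1$, and the total over all partners of one point falls as if every rate were doubled. Section~\ref{sec:prop} turns these inequalities into the parameter $\Gamma$. Sections~\ref{sec:slc} and~\ref{sec:alc} reduce SLC and ALC to static tasks of total size $O(N\log^2N)$.

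\section{Related Work}
The classical algorithms for SLC and ALC take quadratic time \cite{Sib,Mur}. In fixed dimension the MST can be found faster \cite{AESW}, and in three dimensions in near-linear time \cite{CMD}. Adaptive bounds that involve high powers of expansion constants appear in \cite{MRG}, with a corrected analysis in \cite{Elk}. The subquadratic high-dimensional algorithms in \cite{HIM,ACW} for the MST and in \cite{ACH,LLMW} for average linkage return approximations. The closest work on exact clustering that we know of remains \cite{SV}.

In \cite{AAP,CPT}, locality-sensitive hashing is tuned to the distances around a query, for range reporting and for exact nearest neighbors. The first term of \eqref{eq:intro} is the kind of bound that such tuning gives for one nearest neighbor query with the data-independent hash functions of \cite{AI}. A data-dependent version is left open in \cite{CPT}.

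The exponent $\rho(c)$ and the idea of alternating spherical filters with recentering are due to Andoni and Razenshteyn \cite{AR}; see also \cite{ALRW}. Used at a single radius $c$, this exponent corresponds to a cost of $N^{\rho(c)}b(c)^{1-\rho(c)}$ per point. In \cite{CKNS} the method is analyzed at many radii at once, for the density constraints that arise in kernel density estimation, by means of a linear program. This is the closest work to our Sections~\ref{sec:part} and~\ref{sec:prop}. What we add there is inequality~\eqref{eq:row} and an explicit bound for arbitrary $b$ in the offline setting.

For a comparison, suppose that $b(2)=O(1)$ and $b(c_B)=N^{1/7}$. The expression of \cite{SV} and the single-radius expression both give $N^{1/7}$ per point. The data-independent expression gives $N^{1/28}$, while $\Gamma(b)=O(N^{1/49})$.

We borrow four further tools. Hashing by cutting random lines follows \cite{DIIM}. A coarse hierarchy removes the dependence on the distance ratio, as in \cite{HIM}. Restricting mergers to a threshold graph goes back to \cite{Bru}. Embedding clusters with extra coordinates appears in \cite{LLMW}.

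\section{Preliminaries}\label{sec:pre}
The input $\m P$ consists of $N$ distinct points, $D$ is the Euclidean distance, and $L:=\ln N$. We assume that $N$ exceeds a constant depending on our other constants. The model is the real RAM with elementary functions and unit-cost uniform and Gaussian samples. An event holds \emph{whp} if it has probability at least $1-N^{-a}$, for a constant $a$ that we may choose freely. Ties are broken by a fixed order, so the MST and both dendrograms are unique.

The SLC is obtained by sorting the MST edges. We write $H(P,Q)$ for the height at which the SLC joins $P$ and $Q$. It is the length of the longest edge on their MST path, and $H(P,Q)\le D(P,Q)$.

As in \cite{SV}, ALC averages \emph{squared} distances. For clusters $\m A,\m A'$ with centers $\mu,\mu'$ and variances $\sigma^2,\sigma'^2$, let
\begin{equation}\label{eq:alc}
\Delta(\m A,\m A')^2:=\frac1{|\m A||\m A'|}\sum_{P\in\m A,\,Q\in\m A'}D(P,Q)^2=D(\mu,\mu')^2+\sigma^2+\sigma'^2 .
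\end{equation}
ALC merges the pair with the least $\Delta$, and we call this value the height of the merger. For two clusters that exist at the same time, $H(\m A,\m A')$ is the height of the first merger that consumes one of them. Again $H\le\Delta$.

One projection gives a rough estimate of all distances. We call it the \emph{reference line}.

\begin{lemma}\label{lem:line}
Let $\pi(P):=\ip{\mathbf g}{P}$ for a standard Gaussian vector $\mathbf g$, and let $M:=N^{a+3}$. With probability at least $1-N^{-a}$, all $P,Q\in\m P$ satisfy $D(P,Q)/M\le|\pi(P)-\pi(Q)|\le M\,D(P,Q)$.
\end{lemma}
\begin{proof}
The ratio $(\pi(P)-\pi(Q))/D(P,Q)$ is standard Gaussian. Its absolute value lies outside $[1/M,M]$ with probability at most $2/M$. Take a union bound.
\end{proof}

\begin{lemma}\label{lem:sum}
Consider at most $WN$ items with costs $z\ge0$. If, for every $z$, at most $We^z$ items have cost at most $z$, then the sum of $e^{-z}$ over all items is $O(WL)$.
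\end{lemma}
\begin{proof}
Costs in $[j,j+1)$ contribute at most $eW$. Costs of at least $L$ contribute at most $W$ in total.
\end{proof}

\section{Partitioning of Data}\label{sec:part}
\begin{table}[t]
\centering\small
\caption{Main symbols}
\begin{tabular}{l|l}
\hline\hline
Symbol & Meaning\\\hline
$L$; $\rho(x)$ & $\ln N$; $1/(2x^2-1)$\\
$D$; $\Delta$; $H$ & distance of points; distance of clusters; merge height\\
$\m X$; $\m Y$; $Z$ & rows; columns; current center\\
$T$ & budget per point, $1\le T\le N$\\
$B$, $K_{SLC}$, $K_{ALC}$ & density profiles of the data\\
$\alpha,\beta,\gamma,\Gamma$ & numbers attached to a profile\\
$(\Pi,F)$ & $(\alpha,L^3)$ for LineCover, $(\Gamma,N^\eps)$ for CapCover
\end{tabular}
\end{table}

An \emph{instance} consists of a set $\m X$ of \emph{rows} and a set $\m Y$ of \emph{columns}, with $n\le N$ points in total, such that $D(P,Q)\ge1$ for all $(P,Q)\in\m X\times\m Y$. Besides the $d$ common coordinates, each point may have one private coordinate, in which all other points are zero. This is needed for ALC.

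A pair $(P,Q)\in\m X\times\m Y$ is \emph{tight} if $D(P,Q)^2\le1+1/L$. A \emph{block} consists of a subset of $\m X$ and a subset of $\m Y$, and it \emph{covers} the pairs in their product. In a list of blocks, the \emph{load} of a row is the total number of columns in the blocks that contain it. We want to cover the tight pairs while keeping the loads small.

\begin{lemma}\label{lem:cut}
For $0\le t\le L$, the points can be randomly partitioned into cells in time $O(dnL^3)$, so that two points at distance $x$ share a cell with probability at least $e^{-tx}$ and at most $e\cdot\max(e^{-tx},N^{-3})$.
\end{lemma}
\begin{proof}
Project onto $k:=\lceil9L^2\rceil$ independent standard Gaussian vectors. Cut each line at a Poisson process of rate $\sqrt{\pi/2}\,t/k$. This only requires an independent decision for each gap between consecutive projections. Two points share a cell if no cut separates them.

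Put $y:=tx/k$ and $\xi:=\sqrt{\pi/2}\,|G|$ for a standard Gaussian $G$, so that $\mathbb E\xi=1$ and $\mathbb E\xi^2=\pi/2$. One line keeps the two points together with probability $\mathbb Ee^{-y\xi}$. This is at least $e^{-y}$ by convexity, and at most $1-y+y^2\le e^{-y+y^2}$. For $tx\le3L$ its $k$th power is therefore at most $e^{1-tx}$. For larger $x$ use monotonicity.
\end{proof}

Our first procedure, \emph{LineCover}$(T)$, draws $\lceil3T\rceil$ such partitions with $t=\ln T$ and returns the rows and columns of every cell as a block.

The second procedure, \emph{CapCover}$(T)$, is Algorithm~\ref{alg:cap}. For a fixed $0<\eps\le1$ it uses the constants
\[
\eta:=\eps/10,\qquad R:=12/\eta,\qquad J:=\lceil R^4/\eta^2\rceil,\qquad \delta:=\eta/(8R^2J),
\]
and the numbers
\[
m:=\lceil N^{2R^2\delta}\rceil,\qquad I:=\lceil(\log_NT+\eta)/\delta\rceil+1.
\]
Note that $I=O(1)$ and $N^{I\delta}\le TN^{2\eta}$.

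Every block carries a center $Z$. A row $P$ and a column $Q$ are \emph{aligned} if $|\ip{P-Z}{Q-Z}|>\eta$. A row that is aligned with a sampled column receives a closer center. The remaining rows and all columns are sorted into thin shells about $Z$ and then filtered. The \emph{shell} of a point $P$ is the least multiple of $1/L$ that is strictly larger than $D(P,Z)^2$.

For a row shell $s$ and a column shell $s'$, put $w:=\max(1,s+s')$. One filter draws a standard Gaussian vector $\mathbf g$ and a standard Gaussian number $g_0$. It gives the row $P$ the score
\begin{equation}\label{eq:score}
G_P:=\Big(\frac2w\Big)^{1/2}\Big(\frac{s'}{s}\Big)^{1/4}\ip{\mathbf g}{P-Z}+\Big(1-\frac{s+s'}w\Big)^{1/2}g_0+\nu_P .
\end{equation}
Columns are scored in the same way with $s$ and $s'$ exchanged. The first two terms have total variance at most $(2\sqrt{ss'}+w-s-s')/w\le1$. The $\nu_P$ are independent centered Gaussians that raise each variance to exactly $1$.

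\begin{algorithm}[t]
\caption{CapCover$(T)$ on an instance $(\m X,\m Y)$}\label{alg:cap}
\begin{algorithmic}[1]
\FOR{$\lceil N^{2\eta}\rceil$ independent rounds}
\STATE Partition the points by Lemma~\ref{lem:cut} with $t=\eta L$, and pick a point $Z$ in each cell
\STATE For each cell $\m C$ that lies within distance $R/2$ of its $Z$, call Refine$(\m X\cap\m C,\m Y\cap\m C,Z,0)$
\ENDFOR
\medskip
\item[] \textbf{Refine}$(\m X,\m Y,Z,i)$
\STATE If $\m X$ or $\m Y$ is empty, return. If $i=I$, output the block $(\m X,\m Y)$ and return
\FOR{each of $m$ independent uniform samples $V\in\m Y$ and each sign $\tau=\pm1$}
\STATE Remove $\m X':=\{P\in\m X:\tau\ip{P-Z}{V-Z}>\eta\}$ from $\m X$
\STATE Refine$\big(\m X',\m Y,Z+\frac{\tau\eta}{4R^2}(V-Z),i\big)$ \COMMENT{recentering step}
\ENDFOR
\FOR{each pair of nonempty shells $\m X_s\subseteq\m X$, $\m Y_{s'}\subseteq\m Y$}
\STATE $w:=\max(1,s+s')$, \ $h:=\sqrt{2(2w-1)\delta L}$
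\FOR{$\lceil N^{2w\delta}\rceil$ independent draws of the scores \eqref{eq:score}}
\STATE Refine$(\{P\in\m X_s:G_P\ge h\},\{Q\in\m Y_{s'}:G_Q\ge h\},Z,i+1)$ \COMMENT{filter step}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Calls with an empty side are charged to their parent and ignored below.

\begin{lemma}\label{lem:center}
Every chain of nested calls contains at most $J$ recentering steps. In every call, all pairs have length at most $R$, there are $O(L)$ shells, and $w\le3R^2$.
\end{lemma}
\begin{proof}
A retained cell has diameter at most $R$. We show by induction that every row is within $R/2$ of the center. If this holds in a call, then every column is within $3R/2\le2R$ of the center. For $P\in\m X'$ and the new center $Z'$ we get
\[
D(P,Z')^2\le D(P,Z)^2-2\frac{\eta}{4R^2}\,\eta+\Big(\frac\eta{4R^2}\Big)^24R^2=D(P,Z)^2-\frac{\eta^2}{4R^2}.
\]
This completes the induction. A row of the last call in a chain belongs to all earlier calls. Its squared distance to the center starts at no more than $R^2/4$, so it can drop at most $J$ times. Finally, $s+s'\le R^2/4+9R^2/4+2/L\le3R^2$.
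\end{proof}

\begin{lemma}\label{lem:filter}
Consider the calls created by filtering one pair of shells. Let $P$ be a row and $Q$ a column of these shells, and let $x:=D(P,Q)$.
\begin{itemize}
\item[(a)] Each point enters at most $2N^\delta$ of the calls in expectation.
\item[(b)] The pair $(P,Q)$ enters at most $2N^{-\delta(x^2-1)}$ of them in expectation.
\item[(c)] If the pair is not aligned, it enters at most $2N^{-2\delta(x^2-1)+4\eta\delta}$ of them in expectation.
\item[(d)] If the pair is tight, it enters at least one of them with probability $\Omega(1/L)$.
\end{itemize}
\end{lemma}
The scores are scaled so that their correlation depends, up to rounding, only on $x$ and $w$.
\begin{proof}
A point passes one filter with probability at most $e^{-h^2/2}=N^{-(2w-1)\delta}$. There are at most $2N^{2w\delta}$ filters, which gives (a).

Let $u:=s+s'-2\ip{P-Z}{Q-Z}$. Then $1\le x^2\le u\le x^2+2/L$, and $u<2w$ by the Cauchy--Schwarz inequality. By \eqref{eq:score}, the scores $G_P,G_Q$ have correlation $\theta=1-u/w$. Hence
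\[
\frac{h^2}{1+\theta}=(2w+\phi)\,\delta L,\qquad\text{where }\ \phi:=\frac{2w(u-1)}{2w-u}.
\]
Both points pass with probability at most $\Pr[G_P+G_Q\ge2h]\le e^{-h^2/(1+\theta)}$. So the pair enters at most $2N^{-\delta\phi}$ calls in expectation. Since $\phi\ge u-1\ge x^2-1$, (b) follows.

If the pair is not aligned, then $|u-(s+s')|\le2\eta$. Together with $u\ge1$ this gives $|u-w|\le2\eta$. Thus
\[
\phi\ge\frac{2w(u-1)}{w+2\eta}=2(u-1)-4\eta\,\frac{u-1}{w+2\eta}\ge2(x^2-1)-4\eta ,
\]
which is (c).

For a tight pair, $u\le1+3/L$. So $\phi=O(1/L)$ and $-3/L\le\theta\le1-1/(3R^2)$. The joint density of the scores at $(h,h)$ is $\Omega(e^{-h^2/(1+\theta)})=\Omega(N^{-2w\delta})$. On the square $[h,h+1/h]^2$ its logarithm has gradient $O(h)$, so the density changes there by at most a constant factor. The square has area $\Omega(1/L)$. Each filter therefore keeps the pair with probability $\Omega(N^{-2w\delta}/L)$, and (d) follows by independence.
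\end{proof}

From now on \emph{Cover} stands for either procedure. We put $F:=L^3$ for LineCover and $F:=N^\eps$ for CapCover.

\begin{theorem}\label{thm:cover}
For every $1\le T\le N$, Cover$(T)$ takes expected time $O(dnTF)$ and covers each tight pair with probability at least $1/2$.
\end{theorem}
\begin{proof}
In LineCover, each partition keeps a tight pair together with probability at least $1/(eT)$. Both claims follow from Lemma~\ref{lem:cut}.

Consider one round of CapCover and a tight pair $(P,Q)$. The two points share a cell with probability $\Omega(N^{-\eta})$. With probability at most $eN^{-2}$, the cell of $P$ contains a point farther than $R/4=3/\eta$ from $P$. If it contains no such point, it is retained. Recentering loses no pair, because it partitions the rows and keeps all columns. By Lemma~\ref{lem:filter}(d), the round covers the pair with probability $\Omega(N^{-\eta}L^{-I})$. So $\lceil N^{2\eta}\rceil$ rounds suffice.

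A point of a call enters at most $2m$ of its recentering calls and, in expectation, $O(LN^\delta)$ of its filter calls. There are $O(1)$ ways to order at most $J$ steps of the first kind and at most $I$ of the second. In one round the expected number of calls that contain a given point is thus
\[
O\big((2m)^J(LN^\delta)^I\big)=O\big(N^{\eta/4}\cdot TN^{2\eta}L^I\big).
\]
A center is a combination of at most $J+1$ points, so it has $O(d)$ nonzero coordinates. Gaussian vectors are drawn only on the coordinates in use. A call therefore costs $O(d(m+LN^{6R^2\delta}))=O(dLN^{3\eta/4})$ per point. All rounds together take expected time $dnTN^{5\eta}L^{O(1)}=O(dnTN^\eps)$.
\end{proof}

Next we follow the pairs through one round of CapCover. The blocks of \emph{level} $0$ are the retained cells. The blocks of level $i\ge1$ are those passed to Refine$(\cdot,\cdot,\cdot,i)$ by a filter step. Let $\Lambda_i(P,Q)$ be the expected number of blocks of level $i$ that cover $(P,Q)$. Clearly $\Lambda_0\le1$.

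\begin{lemma}\label{lem:decay}
Let $C:=2J+4$ and $i<I$. Every pair $(P,Q)$ satisfies \eqref{eq:pair}, and every row $P$ satisfies \eqref{eq:row}:
\begin{align}
\Lambda_{i+1}(P,Q)&\le2N^{-\delta(D(P,Q)^2-1)}\,\Lambda_i(P,Q),\label{eq:pair}\\
\sum_Q\Lambda_{i+1}(P,Q)&\le CN^{4\eta\delta}\sum_QN^{-2\delta(D(P,Q)^2-1)}\,\Lambda_i(P,Q).\label{eq:row}
\end{align}
\end{lemma}
The doubled rate can fail for an aligned pair. It holds for the whole row because a row with many aligned columns is recentered before it is filtered.
\begin{proof}
Condition on a block $(\m X,\m Y)$ of level $i$ that contains $P$. The row $P$ moves through at most $J+1$ calls with column set $\m Y$, and it is filtered in the last one. There each pair $(P,Q)$ lies in exactly one pair of shells. Lemma~\ref{lem:filter}(b) gives \eqref{eq:pair}.

Suppose that in one of these calls a fraction $f$ of $\m Y$ is aligned with $P$. Then $P$ is filtered in this call with probability $(1-f)^m$, and $f(1-f)^m\le1/m$. So the expected number of columns aligned with $P$ at the time it is filtered is at most $(J+1)|\m Y|/m$. By Lemma~\ref{lem:filter}(b) and $D(P,Q)\le R$, their expected contribution to the next level is at most
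\[
2(J+1)|\m Y|/m\le2(J+1)\sum_{Q\in\m Y}N^{-2\delta(D(P,Q)^2-1)}.
\]
Lemma~\ref{lem:filter}(c) bounds the contribution of the other columns. Summing over the blocks of level $i$ and taking expectations gives \eqref{eq:row}.
\end{proof}

\section{Data Properties}\label{sec:prop}
A \emph{profile} is a nondecreasing function $b:[1,\infty)\to[1,N]$. We describe the data by three profiles. The first is the parameter of \cite{SV}, viewed as a function of the radius.

\begin{definition}
For $x\ge1$ let
\begin{align*}
B(x)&:=\max_{P\in\m P}|\{Q\in\m P:D(P,Q)\le x\,\ell(P)\}|,\\
K_{SLC}(x)&:=\max\big(1,\tfrac1N|\{\{P,Q\}:D(P,Q)\le x\,H(P,Q)\}|\big),\\
K_{ALC}(x)&:=\max\big(1,\tfrac1N|\{\{\m A,\m A'\}:\Delta(\m A,\m A')\le x\,H(\m A,\m A')\}|\big).
\end{align*}
The last set ranges over pairs of ALC clusters that exist at the same time. There are fewer than $N^2$ such pairs.
\end{definition}

Let $B^*$ be defined like $B$, with the longest edge of the whole MST in place of $\ell(P)$. Then $B\le B^*$ and $K_{SLC}\le B^*$.

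No separate parameter is defined for ALC in \cite{SV}. The natural analogue $B_{ALC}(x)$ is the largest number of current cluster centers within $x$ merge heights of the center of a cluster that is being merged. Charging each pair to the member that is merged first gives $K_{ALC}\le2B_{ALC}$.

\begin{definition}
For a profile $b$ let
\[
\alpha(b):=\sup_{x\ge1}b(x)^{1/x},\qquad\beta(b):=\sup_{x\ge1}b(x)^{1/x^2},\qquad\gamma(b):=\exp\int_1^\infty\ln b(x)\,|\rho'(x)|\,dx .
\]
For $S\ge1$ define the discounted profile $b_S(x):=\max\big(1,\sup_{1\le y\le x}b(y)S^{-y^2}\big)$, and put
\[
\Gamma(b):=\min_{1\le S\le N}S\,\gamma(b_S).
\]
\end{definition}

Since $\rho(1)=1$, the weight $|\rho'|$ is a probability density, and $\gamma$ is a geometric mean. The minimum exists because $\gamma(b_S)$ is continuous in $S$, by dominated convergence. Let $x_b(y):=\inf\{x\ge1:b(x)>N^y\}$, with $\inf\emptyset=\infty$ and $\rho(\infty)=0$. Fubini's theorem gives
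\begin{equation}\label{eq:quant}
\log_N\gamma(b)=\int_0^1\rho(x_b(y))\,dy .
\end{equation}
To absorb small errors in the radii, define the profile $b^+$ by $b^+(x):=b((1+1/L)x)$ for $x\le L$ and $b^+(x):=N$ for $x>L$.

\begin{lemma}\label{lem:param}
For every profile $b$ and every $c\ge1$:
\begin{itemize}
\item[(a)] $b(1)\le\Gamma(b)\le\beta(b)\le\alpha(b)\le\max(b(c),N^{1/c})$.
\item[(b)] $\Gamma(b)\le\gamma(b)\le b(c)^{1-\rho(c)}\min\big(N^{\rho(c)},\,e\,b(L)^{\rho(c)}\big)$.
\item[(c)] $\alpha(b^+)\le e^8\alpha(b)$ and $\Gamma(b^+)\le e^8\Gamma(b)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $b(1)\le S\,b_S(1)\le S\gamma(b_S)$ for every $S$, and $b_S\equiv1$ for $S=\beta(b)$. For the last inequality, consider $x\le c$ and $x>c$ separately.

(b) Take $S=1$. Bound $b(x)$ by $b(c)$ for $x\le c$. For $x>c$, bound it either by $N$, or by $b(L)$ with an extra factor $N$ when $x>L$. The extra factor contributes $N^{\rho(L)}\le e$.

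(c) Let $\lambda:=1+1/L$. Then $\alpha(b^+)\le\max(\alpha(b)^\lambda,e)\le e\,\alpha(b)$. Given $S\le N$, put $S':=\min(N,eS^{\lambda^2})\le e^4S$. If $S'=N$, then $(b^+)_{S'}\equiv1$. Otherwise $b^+(y)S'^{-y^2}$ is at most $b(\lambda y)S^{-(\lambda y)^2}$ for $y\le L$, and at most $1$ for $y>L$. In both cases $(b^+)_{S'}(x)\le b_S(\lambda x)$.

Stretching the argument of a profile by $\lambda$ replaces $x_b(y)$ by $\max(1,x_b(y)/\lambda)$. Since $|x\rho'(x)|\le4$ for $x\ge1$, this adds at most $4/L$ to \eqref{eq:quant}. So it multiplies $\gamma$ by at most $e^4$.
\end{proof}

The algorithm of \cite{SV} requires $minPts\ge c_BB(c_B)$, where $c_B=\Theta(\log^2(N/minPts))$ and $c_B\ge1$. Every such value satisfies $\Gamma(B)\le\alpha(B)=O(minPts)$. To see this, apply (a) with $c=c_B$. If $minPts<\sqrt N$, then $N^{1/c_B}=O(1)$. Otherwise $c_B\ge2$ or $minPts=\Omega(N)$.

The gap can be almost a factor $N$. Take the $N=2^d$ vertices of $\{0,1\}^d$ and move each by at most $0.1$. All MST edges have length between $0.8$ and $1.2$, so $B(2\sqrt d)=N$. On the other hand, points within distance $1.2x$ of each other come from vertices at Hamming distance at most $2x^2$. Hence $B^*(x)\le(d+1)^{2x^2}$, and both $\Gamma(B)$ and $\Gamma(K_{SLC})$ are $O(\log^2N)$.

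We now bound the loads. Put $\Pi:=\alpha$ for LineCover and $\Pi:=\Gamma$ for CapCover.

\begin{theorem}\label{thm:load}
Fix a collection of rows from one or several instances. Suppose that, for every $x\ge1$, at most $\omega\,b(x)$ pairs in these rows have length at most $x$. If $\Pi(b)\le T\le N$ and Cover$(T)$ is run on each instance, then these rows have expected total load $O(\omega TF)$.
\end{theorem}
For CapCover we use \eqref{eq:pair} on the first levels, which turns $b$ into $b_S$. On the remaining levels we use \eqref{eq:row}. While the load is large, most of it must come from long pairs, and so it falls quickly.
\begin{proof}
For LineCover, give a pair of length $x$ the cost $x\ln T$. Since $b(x)\le T^x$, Lemma~\ref{lem:sum} applies with $W=\omega$. By Lemma~\ref{lem:cut} the expected load is $O(T)\sum(T^{-x}+N^{-3})=O(\omega TL)$.

For CapCover, consider one round. Choose $S$ with $S\gamma(b_S)\le T$, and let $i_0:=\lceil\log_NS/\delta\rceil$ and $k:=I-i_0$. Then
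\begin{equation}\label{eq:k}
k\delta\ge\log_N\gamma(b_S)+\eta .
\end{equation}
Call $\Lambda_i(P,Q)$ the weight of the pair at level $i$. By \eqref{eq:pair}, a pair of length $x'$ has weight at most $2^IS^{1-x'^2}$ at every level $i\ge i_0$. For $x'\le x$ we have $b(x')\le b_S(x)S^{x'^2}$. Apply Lemma~\ref{lem:sum} to the pairs of length $x'\le x$, with costs $x'^2\ln S$. It shows that at each level $i\ge i_0$ these pairs have total weight at most $W_0\,b_S(x)$, where $W_0=O(\omega SL)$.

Let $\bar x(y):=\min(x_{b_S}(y),R)$. The pairs shorter than $\bar x(y)$ then have total weight at most $W_0N^y$. Define
\[
y_0:=1,\qquad y_{j+1}:=\max\big(0,\ y_j-\delta(2\bar x(y_j)^2-1)\big).
\]
Let $U_j$ be the total weight of all pairs in our rows at level $i_0+j$. We claim that for $0\le j\le k$,
\begin{equation}\label{eq:ind}
U_j\le(2C)^j\,W_0\,N^{\,y_j+j\delta(1+4\eta)+2R^2\delta}.
\end{equation}
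This holds for $j=0$ because $b_S\le N$. Sum \eqref{eq:row} over the rows and split the pairs at length $\bar x(y_j)$. This gives
\[
U_{j+1}\le CN^{4\eta\delta}\Big(W_0N^{y_j}+N^{-2\delta(\bar x(y_j)^2-1)}\,U_j\Big).
\]
For the first term use $y_j\le y_{j+1}+2R^2\delta$. For the second use $y_j-2\delta(\bar x(y_j)^2-1)\le y_{j+1}+\delta$. This proves \eqref{eq:ind} by induction.

Next we show that $y_k=0$. Otherwise $(y_j-y_{j+1})\,\rho(\bar x(y_j))=\delta$ for all $j<k$. Since $\rho(\bar x(y))$ is nonincreasing in $y$, \eqref{eq:quant} then gives
\[
k\delta\le\int_0^1\rho(\bar x(y))\,dy\le\log_N\gamma(b_S)+\rho(R)<\log_N\gamma(b_S)+\eta ,
\]
contrary to \eqref{eq:k}.

The expected load of the round is $U_k$. We have $SN^{k\delta}\le N^{I\delta}\le TN^{2\eta}$, $\;4\eta k\delta\le5\eta$ and $2R^2\delta\le\eta/4$. So \eqref{eq:ind} yields $U_k=O(\omega TLN^{7.25\eta})$. Over all $\lceil N^{2\eta}\rceil$ rounds this is $O(\omega TN^\eps)$.
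\end{proof}

\section{Single Linkage Clustering and Minimum Spanning Tree}\label{sec:slc}
Both clustering algorithms use Cover through the following routine. Its input is a set of colored points in which points of different colors are at distance at least $1$.

\emph{Search}$(T)$ performs $c_0L$ independent trials, for a large constant $c_0$. A trial sends each color to $\m X$ or $\m Y$ by a fair coin and runs Cover$(T)$. It then computes the distances from each row to the columns of its blocks and records the tight pairs. In \emph{capped} mode it skips every row whose load exceeds $c_1TF$, where $c_1$ is four times the constant in Theorem~\ref{thm:load}.

\begin{lemma}\label{lem:search}
Let $P,Q$ have different colors and $D(P,Q)^2\le1+1/L$. Uncapped Search$(T)$ records $Q$ in the row of $P$ whp, for every $T$. Capped Search$(T)$ does so whp if there is a profile $b$ with $\Pi(b)\le T$ such that, for all $x\ge1$, at most $b(x)$ points lie within distance $x$ of $P$.
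\end{lemma}
\begin{proof}
With probability $1/4$, a trial makes $P$ a row and $Q$ a column. The pair is then covered with probability at least $1/2$. Under the stated condition, Theorem~\ref{thm:load} with $\omega=1$ and Markov's inequality show that the row is skipped with probability at most $1/4$. So each trial succeeds with probability at least $1/16$.
\end{proof}

Let $\kappa:=1/(8L)$. A \emph{phase} of radius $r$ finds the MST edges with length in $[r,(1+\kappa)r)$. We cannot afford to touch all points in every phase, so we select them with the reference line.

Sort the points by $\pi$. A gap of length $g$ between consecutive points is \emph{closed} if $g\le r/M^3$, and \emph{live} if $r/M^3<g\le2Mr$. A \emph{clump} is a maximal run of points joined by closed gaps. It is represented by its first point, and it is \emph{active} if it borders a live gap. Algorithm~\ref{alg:slc} searches among the representatives of active clumps and then expands the pairs that it finds.

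\begin{algorithm}[t]
\caption{PhaseSLC$(\m P,T)$, capped or uncapped, returns $\m{HC}$}\label{alg:slc}
\begin{algorithmic}[1]
\STATE Draw the reference line. Set $\m{HC}:=\emptyset$ and $r:=$ the least radius at which a gap is live
\WHILE{$r$ is defined}
\STATE Color the representatives of the active clumps by their components in $\m{HC}$
\STATE Run Search$(T)$ on these representatives, scaled by $1/r$
\FOR{each active clump $\m C$}
\STATE $\m E(\m C):=$ the union of the clumps recorded in the row of the representative of $\m C$
\STATE Unless the mode is capped and $|\m C|+|\m E(\m C)|>T$, \emph{expand} $\m C$: compute all distances in $\m C\times\m E(\m C)$
\ENDFOR
\STATE Extend $\m{HC}$ by Kruskal's rule, using the expanded pairs shorter than $(1+\kappa)r$
\STATE $r:=$ the least radius $\ge(1+\kappa)r$ at which a gap is live, if there is one
\ENDWHILE
\end{algorithmic}
\end{algorithm}

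\subsection{Analysis of the algorithm}
We assume throughout that the event of Lemma~\ref{lem:line} holds. A clump then has diameter at most $MN\cdot r/M^3\le\kappa r$.

\begin{lemma}\label{lem:size}
The number of phases and the total number of active clumps over all phases are $O(NL^2)$.
\end{lemma}
\begin{proof}
A gap is live for radii in an interval whose endpoints have ratio $2M^4$. So it is live in $O(L/\kappa)=O(L^2)$ phases. Every phase has a live gap, and every live gap borders two clumps.
\end{proof}

Gaps become live and closed in order of length. We store each clump as an interval together with its size, and keep the components in a union--find structure. This bookkeeping takes time $O(NL^3)$.

\begin{lemma}\label{lem:correct}
Whp, every phase of radius $r$ starts with $\m{HC}$ equal to the set of MST edges shorter than $r$, and PhaseSLC returns the MST. This holds in uncapped mode for every $T$, and in capped mode if $T\ge\Pi(B^+)$.
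\end{lemma}
\begin{proof}
Suppose that $r\le D(P,Q)\le2r$. Then $P$ and $Q$ lie in different clumps, and all gaps between them have length at most $2Mr$. So both clumps are active. In particular, some gap is live at the radius $r=D(P,Q)$. Hence the algorithm never skips the length of an MST edge, and the invariant holds initially.

Assume the invariant at radius $r$. Points $P,Q$ in different components satisfy $r\le H(P,Q)\le D(P,Q)$, so the input to Search is valid. Each clump lies inside one component, because its diameter is less than $r$. A tight pair of representatives has length at most $(1+1/(2L))r$. Therefore
\begin{equation}\label{eq:window}
r\le H(P,Q)\le D(P,Q)\le(1+1/L)\,r\qquad\text{for all }(P,Q)\in\m C\times\m E(\m C).
\end{equation}

Let $\{P,Q\}$ be an MST edge with length in $[r,(1+\kappa)r)$. Let $\m C$ be the clump of $P$, and let $\hat P,\hat Q$ be the two representatives. They are at distance at most $(1+3\kappa)r$, and $(1+3\kappa)^2\le1+1/L$. In uncapped mode, Lemma~\ref{lem:search} shows that the edge is among the expanded pairs whp.

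In capped mode we use $\ell(P)\ge r$. A point within $xr$ of $\hat P$ is within $(1+1/L)x\,\ell(P)$ of $P$, so there are at most $B^+(x)$ such points. Thus Lemma~\ref{lem:search} applies again. By \eqref{eq:window} and Lemma~\ref{lem:param}(a), $|\m C|+|\m E(\m C)|\le B^+(1)\le T$. So $\m C$ is expanded.

The expanded pairs therefore include all MST edges of the window, and Kruskal's rule selects exactly these. A union bound over the edges completes the proof.
\end{proof}

Once the reference line is fixed, the inputs to the phases of an error-free run are determined. By \emph{expected time} we mean the expected total cost of the phases on these inputs. The actual run has the same cost unless a call to Search fails.

\begin{theorem}\label{thm:slc}
Fix $\eps>0$. Given $T_0\ge\Gamma(B)$, the MST and the SLC can be computed whp in time $O(dN^{1+\eps}T_0)$. Given $T_0\ge\alpha(B)$, they can be computed whp in time $O(dNT_0\log^7N)$.
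\end{theorem}
The cap controls the cost of Search. It remains to show that no point is expanded against too many others.
\begin{proof}
Run capped PhaseSLC with $T:=\min(N,e^8T_0)$. By Lemma~\ref{lem:param}, $T\ge\Pi(B^+)$, so the result is correct whp. By Theorem~\ref{thm:cover}, Lemma~\ref{lem:size} and the cap, all calls to Search take expected time $O(dNTFL^3)$.

Fix a point $P$, and let $r^*$ be the radius of the last phase that expands its clump $\m C$. The $O(L^2)$ phases with $r^*/(2M^4)<r\le r^*$ give $P$ at most $T$ partners each. A partner $Q$ from an earlier phase satisfies $|\pi(P)-\pi(Q)|\le2Mr\le r^*/M^3$. So $Q$ belongs to $\m C$ at radius $r^*$, when $|\m C|\le T$. By \eqref{eq:window}, each such $Q$ is a partner in $O(1)$ phases. Altogether $O(NTL^2)$ pairs are expanded. Each costs $O(d+L)$, including its share of Kruskal's algorithm.

Abort a run when it exceeds four times the resulting bound $O(dNTFL^3)$. By Markov's inequality a run finishes with probability at least $1/2$. So whp one of $O(L)$ independent runs finishes, and whp every finished run is correct. The total time is $O(dNTFL^4)$. For CapCover, use $\eps/2$ in place of $\eps$ to absorb the factor $L^4$.
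\end{proof}

\subsection{Parameter-free SLC algorithm}
Uncapped PhaseSLC is correct for every budget, so we can search for a good budget by doubling.

\begin{theorem}\label{thm:free}
Fix $\eps>0$. Without any knowledge of the data, the MST and the SLC can be computed in time $O(dN^{1+\eps}\,\Gamma(K_{SLC}))$, and also in time $O(dN\alpha(K_{SLC})\log^7N)$. Correctness and running time hold whp.
\end{theorem}
The proof applies Theorem~\ref{thm:load} once, to the rows of all phases together.
\begin{proof}
Write $K:=K_{SLC}$, and suppose that $T\ge\Pi(K^+)$. Condition on the coins that assign colors to sides. A row and a column at distance at most $xr$ in a phase of radius $r$ satisfy $r\le H\le D\le xr$. So their pair is counted in $K(x)$, and it occurs in this way in $O(1+\ln x/\kappa)$ phases. For $x\le L$, all trials of all phases thus contain $O(NL^3K(x))$ such pairs. For $x>L$, Lemma~\ref{lem:size} bounds their number by $O(N^2L^3)$.

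Theorem~\ref{thm:load} therefore applies with $b=K^+$ and $\omega=O(NL^3)$. Together with Theorem~\ref{thm:cover}, it bounds the expected time of all calls to Search by $O(dNTFL^3)$. By \eqref{eq:window}, the number of expanded pairs is $O(NK^+(1))=O(NT)$.

Now try $T=1,2,4,\dots$, ending with $T=N$. For each value make $O(L)$ independent uncapped runs, and abort each at four times the bound $O(dNTFL^3)$. Return the result of the first run that finishes. By Lemma~\ref{lem:correct} and a union bound over the $O(L^2)$ runs, it is correct whp. Whp a run finishes no later than at the first $T\ge\Pi(K^+)$, and this $T$ is $O(\Pi(K))$. The total time is $O(dN\Pi(K)FL^4)$, and we absorb $L^4$ as before.
\end{proof}

Since $K_{SLC}\le B^*$, the same bounds hold with $B^*$. This is the profile that the parameter-free analysis in \cite{SV} needs, because it treats all pairs up to twice the length of the longest edge of the whole tree.

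For the smaller profile $B$, we can run the algorithm of Theorem~\ref{thm:slc} with $T_0=1,2,4,\dots$ and maintain the minimum spanning forest of all edges returned. Whp this forest is the MST from time $O(dN^{1+\eps}\Gamma(B))$ onward. We have no matching rule for stopping, and the next theorem shows what such a rule would imply.

\begin{theorem}\label{thm:ov}
Let $\m U,\m V\subseteq\{0,1\}^k$ contain $n$ vectors each, and let $c\ge2$ be an integer. In time $n\,(ck)^{O(1)}$ one can construct a point set of dimension $O(k)$ and a number $q$ with the following properties. If some $u\in\m U$ and $v\in\m V$ are orthogonal, all MST edges are shorter than $q$. Otherwise the longest MST edge has length $q$, and $B(c)\le c\,k^{O(1)}$.
\end{theorem}
We start from the standard reduction to a closest red--blue pair (see \cite{AW}). We then connect the points by finely divided paths, which make $B$ small.
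\begin{proof}
Pad the vectors with zeros so that $q:=\sqrt{2k+1}$ is an integer. Put $\hat u:=(u,\mathbf1-u,\mathbf0)$ and $\hat v:=(-v,\mathbf0,\mathbf1-v)$. Then $D(\hat u,\hat v)^2=2k+2\ip uv$. Add two more coordinates, called $y$ and $z$.

For each $u$, follow unit lattice segments from $(\hat u,0,0)$ straight to $(\hat u,2q,0)$, and call this part the stem. Continue along a shortest lattice path to $(\mathbf0,2q,0)$, and then to $(\mathbf0,2q,1)$. Place red points at spacing $1/(4c)$ on the union of these segments.

Next add a red ramp of points $(\mathbf0,y_i,z_i)$ for $0\le i\le j$. Here $z_i:=(1+1/(8c))^i$, and $j$ is the least index with $z_j\ge2cq$. The value $y_i$ falls from $2q$ to $q/2$ as an affine function of $z_i$. Its slope is at most $1$ in absolute value, so the $i$th step has length at most $z_i/(4c)\le3q/4$. Build the blue points in the same way from the vectors $\hat v$, with $y$ negated. Each color is now connected by steps shorter than $q$. An orthogonal pair joins the two colors at distance $\sqrt{2k}<q$, which proves the first claim.

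Suppose that there is no orthogonal pair. Red and blue stems are then at least $\sqrt{2k+2}>q$ apart. A point with $|y|=2q$ is at least $2q$ from the other color. A ramp point is at least $\sqrt2\,q$ from the stems of the other color, because $y_i+z_i\ge2q$. The two ramps are at distance $q$, attained only at their ends. So the only red--blue MST edge joins these ends.

Let $\zeta(P):=\max(1,z(P))$. Two points of one color with values $\zeta\le\zeta'$ are connected by steps of length at most $\zeta'/(4c)$. An MST edge between them is no longer than this, which forces $\zeta'\le2\zeta$. Together with $cq\le z_j/2$, this gives $c\,\ell(P)\le\zeta(P)/2$ for every $P$. The ball of radius $\zeta(P)/2$ about $P$ contains $O(c)$ ramp points. It reaches the lattice segments only if its radius is at most $1$. In that case it meets $k^{O(1)}$ segments, and each carries $O(c)$ points.
\end{proof}

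Suppose that an MST algorithm were correct whp on all inputs and stopped in time $dNB(c_B)\log^{O(1)}N$, with $c_B=O(\log^2N)$. Take $c=\lceil\log^3n\rceil$ and run it with a timeout. This would decide Orthogonal Vectors in polylogarithmic dimension in time $n\log^{O(1)}n$. We know of no such algorithm. We state only the reduction, since a refutation of the exponential time hypothesis, whose strong form is the usual evidence of hardness here, has been announced \cite{ETH}.

\section{Average Linkage Clustering}\label{sec:alc}
Give each current cluster $\m A$ a private coordinate, and \emph{lift} it to the point with common coordinates $\mu(\m A)$ and private coordinate $\sigma(\m A)$. By \eqref{eq:alc}, the distance between two lifted clusters is exactly $\Delta$. Sizes, centers and variances are updated in time $O(d)$ per merger, by storing the sum of the points and the sum of their squared norms.

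The definition of $\Delta$ also gives
\begin{equation}\label{eq:avg}
\Delta(\m A\cup\m A',\m C)^2=\frac{|\m A|\,\Delta(\m A,\m C)^2+|\m A'|\,\Delta(\m A',\m C)^2}{|\m A|+|\m A'|}.
\end{equation}
So merge heights never decrease, and a new cluster is close to $\m C$ only if one of its two parts was. For this reason one call to Search per phase is enough, even if the phase contains a long chain of dependent mergers.

\subsection{Parameter-free ALC algorithm}
Represent each current cluster by one of its points, and keep the representatives sorted along the reference line. At a merger, delete one of the two representatives. In this section a gap between consecutive representatives is \emph{live} if its length is at most $2NMr$. A cluster is \emph{active} if it borders a live gap. The gaps are kept in a search tree, and $g_{\min}$ denotes the length of the shortest one. Algorithm~\ref{alg:alc} gives the phases.

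\begin{algorithm}[t]
\caption{PhaseALC$(\m P,T)$ returns the sequence of mergers}\label{alg:alc}
\begin{algorithmic}[1]
\STATE Draw the reference line. Start with singleton clusters and $r:=0$
\WHILE{more than one cluster remains}
\STATE $r:=\max\big((1+\kappa)r,\ g_{\min}/(2NM)\big)$
\STATE Run uncapped Search$(T)$ on the lifted active clusters, scaled by $1/r$, each with its own color
\STATE $\m G:=$ the graph of recorded pairs with $\Delta<(1+\kappa)r$, with its edges in a heap
\WHILE{$\m G$ has an edge}
\STATE Merge the endpoints $\m A,\m A'$ of the least edge
\STATE Join $\m A\cup\m A'$ to each other neighbor $\m C$ of $\m A$ or $\m A'$ with $\Delta(\m A\cup\m A',\m C)<(1+\kappa)r$
\STATE Delete $\m A$, $\m A'$ and their edges
\ENDWHILE
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alc}
For every $T$, whp each phase of radius $r$ starts after exactly the ALC mergers of height less than $r$, and PhaseALC returns the ALC. In such a run, the number of phases and the total number of active clusters are $O(NL^2)$.
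\end{lemma}
\begin{proof}
By \eqref{eq:alc}, $D(P,Q)\le N\Delta(\m A,\m A')$ for all $P\in\m A$ and $Q\in\m A'$. So the representatives of $\m A$ and $\m A'$ are at most $NM\Delta(\m A,\m A')$ apart on the line. This has two consequences. All current pairs satisfy $\Delta\ge g_{\min}/(NM)$, so the update of $r$ skips no merger. Moreover, both members of a pair with $\Delta\le2r$ are active.

Assume the invariant at radius $r$. All current pairs have $\Delta\ge r$, so the input to Search is valid. By Lemma~\ref{lem:search}, whp $\m G$ starts with all pairs that have $\Delta<(1+\kappa)r$. By \eqref{eq:avg}, it still has all such pairs after each merger. The phase therefore performs exactly the ALC mergers of its window, in the right order. A union bound over pairs and phases proves correctness.

For the count, note that any two points of a current cluster were joined at a height less than $r$. So the cluster has diameter at most $Nr$. If the gap between $\m A$ and $\m A'$ is live at the start of the phase, then
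\[
\Delta(\m A,\m A')\le2NM^2r+2Nr\le M^3r .
\]
As long as both clusters exist, the radius cannot exceed $\Delta(\m A,\m A')$. So their gap is live at the start of $O(L^2)$ phases. A merger creates at most three new pairs of consecutive clusters, so there are at most $4N$ such pairs overall. Every phase starts with a live gap, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:alc}
Fix $\eps>0$. Without any knowledge of the data, the ALC can be computed in time $O(dN^{1+\eps}\,\Gamma(K_{ALC}))$, and also in time $O(dN\alpha(K_{ALC})\log^7N)$. Correctness and running time hold whp.
\end{theorem}
The work on the graph is charged to its edges, each of which nearly causes a merger.
\begin{proof}
Write $K:=K_{ALC}$, and suppose that $T\ge\Pi(K^+)$. Two clusters that exist together during a phase of radius $r$ satisfy $r\le H\le\Delta$. So a pair of active clusters with $\Delta\le xr$ is counted in $K(x)$, and it occurs in this way in $O(1+\ln x/\kappa)$ phases. Using Lemma~\ref{lem:alc} for $x>L$, we can again apply Theorem~\ref{thm:load} with $b=K^+$ and $\omega=O(NL^3)$. All calls to Search thus take expected time $O(dNTFL^3)$.

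An edge of $\m G$ satisfies $\Delta<(1+\kappa)r\le(1+\kappa)H$. It is inserted once, and it is deleted when one of its endpoints is merged. Hence there are at most $NK^+(1)\le NT$ edges over the whole run. A merger costs $O(d+L)$ per deleted edge. Maintaining the gaps and listing the live ones costs $O(NL^3)$.

The expected time of a run is therefore $O(dNTFL^3)$. Since runs are correct whp for every $T$, the doubling scheme in the proof of Theorem~\ref{thm:free} applies unchanged.
\end{proof}

Theorems~\ref{thm:free} and~\ref{thm:alc} together with Lemma~\ref{lem:param}(b) give the following criterion.

\begin{corollary}
Let $K$ be $K_{SLC}$ or $K_{ALC}$. If $K(c)\le N^{1-\lambda}$ for constants $c>1$ and $\lambda>0$, then the corresponding exact dendrogram is computed whp in time $O\big(dN^{2-\lambda(1-\rho(c))+\eps}\big)$. The algorithm need not know $c$ or $\lambda$.
\end{corollary}

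\end{document}
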